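# On the Indirect Elicitability of the Mode from Many Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dearborn and Frongillo showed that the mode cannot be computed from any finite-dimensional functional which is identifiable from one observation. Since additional observations often lower the complexity of a functional, we ask how many are needed for the mode. We show that no fixed number suffices, nor does any stopping rule with exponential tails when losses are square-integrable. Every finite-dimensional continuous functional elicited in this way has a level set on which the mode takes every real value. The tail condition is sharp: with a random sample size whose tail decays more slowly than every exponential, the mode itself is elicitable. For continuous identifiable functionals, the mode and the modal interval remain out of reach even on strongly log-concave Gaussian mixtures.

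## 1 Introduction

A loss function *elicits* a statistical functional if reporting the true value of the functional uniquely minimizes expected loss (Gneiting 2011). When no such loss exists, there are two standard remedies, both illustrated by the variance. One can enlarge the report, eliciting two moments and computing the variance from them. The least dimension needed for such an indirect scheme is called the elicitation complexity (Lambert et al. 2008; Frongillo and Kash 2021). Alternatively, one can enlarge the sample, as the variance is the mean of $(Y_1-Y_2)^2/2$. Casalaina-Martin et al. (2017) studied the tradeoff between these remedies, and found that even a second observation can reduce the complexity from the largest possible value to one.

For the mode, the first remedy fails. Heinrich (2014) proved that the mode is not elicitable, and Dearborn and Frongillo (2020) proved that its complexity with respect to identifiable functionals is infinite, even for Gaussian mixtures. Heinrich-Mertsching and Fissler (2022) later ruled out direct elicitation and identification for densities with a single local maximum. All of these results concern one observation. The lower bounds of Casalaina-Martin et al. for several observations concern scalar reports on finite outcome spaces. Azrieli et al. (2025) treat a different problem, the mode of a belief about an unobserved parameter, where the law of the data need not determine the belief.

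We allow both remedies at once, and also let the sample size depend on the report, the data, and external randomness. Our main result is that the mode still has infinite complexity, provided a single exponential moment condition holds. The condition is automatic for a fixed sample size.

- Theorem 1 contains Theorems 1 and 2 of Dearborn and Frongillo as special cases. It extends them to many observations, drops identifiability when the intermediate functional is continuous, and shows that the mode cannot even be approximated within a finite error.
- Theorem 2 treats continuous identifiable functionals on arbitrarily narrow classes of strongly log-concave Gaussian mixtures. It also applies to modal intervals.
- Theorem 3 shows that the moment condition is sharp. With heavier tails, the mode is directly elicitable and identifiable.

No regularity is required of the link, or of the loss as a function of the report.

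With several observations, level sets need not be convex, so the linear algebra of Dearborn and Frongillo is unavailable. We replace it by a topological obstruction in the spirit of Walsh (1982), which we combine with the narrow peaks used by Heinrich (2014). Exponential tails play a related role in the work of Nacu and Peres (2005) on simulating coins, where they correspond to analyticity.

## 2 Setting

We identify distributions on $\mathbb R$ with their densities. Let $\mathcal P$ be the class of smooth bounded densities $p$ having a unique global maximizer $\Gamma_{\rm mode}(p)$, and let $\mathcal Q\subset\mathcal P$ consist of those which are finite Gaussian mixtures. We write $\gamma$ for the standard Gaussian density. A *property* on a class $\mathcal C$ of densities is a map $\hat\Gamma:\mathcal C\to\mathcal R$. It *determines* a property $\Gamma$ if $\Gamma=f\circ\hat\Gamma$ for some link function $f$.

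Let $Y_1,Y_2,\dots$ be independent draws from $p$, and let $U$ be an independent uniform variable on $[0,1]$.

**Definition 1 (Statistic).** A *statistic* on $\mathcal C$ consists of a stopping time $\tau\ge1$ for the filtration $\sigma(U,Y_1,\dots,Y_n)$ and a measurable function $T$ of $(U,Y_1,\dots,Y_\tau)$ with values in some $\mathbb R^d$. Under each $p\in\mathcal C$, we require $\tau$ to be almost surely finite and $T$ to be integrable. The statistic is *light* if for each $p\in\mathcal C$ there is a $\delta>0$ with
$$E_p\big[\,|T|\,e^{\delta\tau}\big]<\infty. \tag{1}$$

For example, every integrable function of a fixed number of observations is light. By the Cauchy–Schwarz inequality, so is every square-integrable statistic whose stopping time has an exponential moment under each $p$. No uniformity in $p$ is assumed.

Integrating $U$ out of $T\mathbf 1\{\tau=n\}$ gives functions $t_n$ on $\mathbb R^n$, not depending on $p$, such that for $p\in\mathcal C$,
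$$E_pT=\sum_{n\ge1}\int t_n\,p^{\otimes n},\qquad \sum_{n\ge1}e^{\delta n}\int|t_n|\,p^{\otimes n}\le E_p\big[\,|T|e^{\delta\tau}\big]. \tag{2}$$

**Definition 2 (Elicitation and Identification).** A family of real statistics $L(r)$, $r\in\mathcal R$, *elicits* $\hat\Gamma$ if $\hat\Gamma(p)$ is the unique minimizer of $r\mapsto E_pL(r)$ for every $p\in\mathcal C$. A family of vector-valued statistics $V(r)$ *identifies* $\hat\Gamma$ if $E_pV(r)=0$ exactly when $\hat\Gamma(p)=r$. If the statistics can be chosen light, we call $\hat\Gamma$ *lightly elicitable* or *lightly identifiable*.

The stopping time, the exponent $\delta$, and the finite dimension of $V(r)$ may all vary with $r$. The usual definitions have $\tau=1$.

With one observation, identifiability prevents us from encoding the entire distribution in one number. With two it does not. Indeed, choose a bijection $r\mapsto p_r$ from $\mathbb R$ to $\mathcal P$, let $F_p$ be the distribution function of $p$, and set
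$$V(r)=\int\big(\mathbf 1\{Y_1\le t\}-F_{p_r}(t)\big)\big(\mathbf 1\{Y_2\le t\}-F_{p_r}(t)\big)\gamma(t)\,dt. \tag{3}$$
Then $E_pV(r)=\int(F_p-F_{p_r})^2\gamma$, so $V$ both elicits and identifies a real-valued property which determines $p$. (Estimating a square by a product of independent copies is a device used by Casalaina-Martin et al.) A lower bound for several observations therefore needs some further restriction. Either of the next two will do.

**Definition 3 (Continuity).** A set of densities is *finite-dimensional* if its linear span is, in which case it carries the Euclidean topology. A property $\hat\Gamma:\mathcal C\to\mathbb R^k$ is *continuous* if its restriction to every finite-dimensional subset of $\mathcal C$ is continuous.

This is implied by continuity in any norm, however strong. The mode itself is continuous on $\mathcal Q$, since convergence within a finite-dimensional subset is uniform, and members of $\mathcal Q$ vanish at infinity.

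For the second restriction, let $T$ be light on a class containing $\gamma$. Expanding the products in (2) gives a function $v\in L^1(\gamma)$ with $\int v\gamma=0$, the *influence function* of $T$, such that
$$E_{(1-\eta)\gamma+\eta g}\,T=E_\gamma T+\eta\int vg+O(\eta^2) \tag{4}$$
for mixtures in the class, uniformly over densities $g$ with $|g/\gamma-1|\le M$. Explicitly, integrate $t_n$ against $\gamma$ in all arguments but the $i$th, sum over $i\le n$ and over $n$, and center the result. The remainder in the $n$th product is at most $(nM\eta)^2e^{nM\eta}\gamma^{\otimes n}$, so (1) justifies the expansion.

**Definition 4 (Nondegeneracy).** A light identification function $V$ for $\hat\Gamma$ is *nondegenerate* if the components of the influence function of $V(\hat\Gamma(\gamma))$ are linearly independent in $L^1(\gamma)$.

This is the usual nondegeneracy condition for U-statistics, imposed at one distribution. For $\tau=1$ it is no restriction. In that case the influence function is $t_1$, and deleting linearly redundant components does not change the solutions of $\int t_1p=0$. We allow $d=0$, meaning that no equations remain.

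## 3 Impossibility

Our main result produces one report which is compatible with every possible mode.

**Theorem 1.** *Let $\mathcal C\supseteq\mathcal Q$, and suppose that $\hat\Gamma:\mathcal C\to\mathbb R^k$ satisfies one of the following:*

*(a) it is continuous on $\mathcal Q$, and is lightly elicitable or lightly identifiable;*

*(b) it has a nondegenerate light identification function.*

*Then there is a report $r$ such that*
$$\{\Gamma_{\rm mode}(p):p\in\mathcal Q,\ \hat\Gamma(p)=r\}=\mathbb R.$$
*In particular, $\sup_{p\in\mathcal Q}|f(\hat\Gamma(p))-\Gamma_{\rm mode}(p)|=\infty$ for every link $f$.*

Case (b) with $\tau=1$ gives Theorems 1 and 2 of Dearborn and Frongillo (2020). Case (a) shows that the mode has infinite elicitation complexity with respect to continuous properties, for every fixed number of observations.

The proof rests on finding a level set which cannot be avoided by deformation. As a model, consider a segment crossing a plane in $\mathbb R^3$. However the segment is deformed, it keeps meeting the plane as long as its endpoints never do.

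**Definition 5 (Anchored Set).** Let $Z\subseteq\mathcal X$ be sets of densities. We call $Z$ *anchored* in $\mathcal X$ if there are compact finite-dimensional sets $K\subseteq\mathcal X$ and $K_0\subseteq K\setminus Z$ with the following property. Whenever $H:K\times[0,1]\to\mathcal X$ is continuous with finite-dimensional range, $H(\cdot,0)$ is the identity, and $H(K_0\times[0,1])$ misses $Z$, the set $H(K\times\{1\})$ meets $Z$.

Walsh (1982) related the dimension of the image of a map to the homological codimension of its fibers. We need only the following simple form of that principle, which we prove by the classical bisection argument.

**Lemma 1.** *If $\mathcal X\ne\emptyset$ and $\hat\Gamma:\mathcal X\to\mathbb R^k$ is continuous, then some level set of $\hat\Gamma$ is anchored in $\mathcal X$.*

*Proof.* After a homeomorphism, assume that $\hat\Gamma$ takes values in $(0,1)^k$. For closed $B\subseteq\mathbb R^k$, put
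$$\mathsf h_j(B)=\varinjlim_{S}\;\mathsf H_j\big(\mathcal X\cap S,\ (\mathcal X\cap S)\setminus\hat\Gamma^{-1}(B)\big),$$
where $\mathsf H_j$ is singular homology and $S$ ranges over finite-dimensional subspaces of the span of $\mathcal X$. The second set in each pair is open in the first. Since direct limits preserve exactness, the relative Mayer–Vietoris sequence gives an exact sequence
$$\mathsf h_{j+1}(B_1\cap B_2)\to \mathsf h_j(B_1\cup B_2)\to \mathsf h_j(B_1)\oplus \mathsf h_j(B_2). \tag{5}$$

We have $\mathsf h_0([0,1]^k)\ne0$. Choose a closed box $B$, possibly degenerate, of least dimension among those with some $\mathsf h_j(B)\neq0$. Let the chain $c$ represent a nonzero class.

Suppose $B$ is not a point, and bisect a longest side. The two halves meet in a box of lower dimension, so by (5) the class of $c$ is nonzero for one of them. Repeating, we obtain boxes $B^{(n)}$ shrinking to a point $r$, with $c$ nonzero in each $\mathsf h_j(B^{(n)})$. By minimality $\mathsf h_j(\{r\})=0$, so $c=\partial b+c'$ with $c'$ supported off $\hat\Gamma^{-1}(r)$. The image under $\hat\Gamma$ of the support of $c'$ is compact, and hence misses $B^{(n)}$ for large $n$. Thus $c$ is zero in $\mathsf h_j(B^{(n)})$, a contradiction.

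Hence $B=\{r\}$ for some $r$. Let $Z=\hat\Gamma^{-1}(r)$, and let $K$ and $K_0$ be the supports of $c$ and $\partial c$. A homotopy as in Definition 5 preserves the class of $c$ in $\mathsf h_j(\{r\})$. If $H(K\times\{1\})$ missed $Z$, that class would be zero. ∎

The rest of the proof of Theorem 1 is in Appendix A, and runs as follows. Lemma 1 supplies an anchored level set $Z$ in case (a), and a degree argument does so in case (b). Given $x\in\mathbb R$, we grow a narrow spike at the mode of each density in $K$, and then slide it to $x$. The mode stays unique throughout, so we never leave $\mathcal Q$. A sufficiently narrow spike barely changes the expectation of a light statistic, so $K_0$ stays off $Z$. Some deformed density therefore lies in $Z$, and its mode is $x$.

One might hope to escape this argument by excluding spikes. For $0<a\le1/2$, let $\mathcal G_a$ be the class of finite mixtures of the densities $\gamma_\theta=\gamma(\cdot-\theta)$ with $|\theta|\le a$. For $p\in\mathcal G_a$, the second derivative $(\log p)''(y)$ equals $-1$ plus the posterior variance of $\theta$ given $y$, and so is at most $-3/4$. Thus every member of $\mathcal G_a$ is analytic and strongly log-concave, with a single local maximum.

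**Theorem 2.** *For every $0<a\le1/2$ and every $k$, no continuous, lightly identifiable property $\hat\Gamma:\mathcal G_a\to\mathbb R^k$ determines the mode.*

The conclusion passes to every larger class on which the mode is defined, including the continuous densities with a single local maximum.

Here the obstruction is that the equation $p'(x)=0$ has no integrable influence function. The difficulty is that the identifying equations may be degenerate, as in (3), so that their first derivatives say nothing about the level set. We show that, near a suitable point, an anchored level set is cut out by finitely many nondegenerate equations built from higher derivatives of the original ones. These still have integrable influence functions, which gives the contradiction. The details are in Appendix A.

## 4 Possibility with Heavier Tails

We now show that condition (1) is sharp. The construction combines tests which err only finitely often (Cover 1973; Dembo and Peres 1994) with bias removal by random truncation (Rychlik 1995; Rhee and Glynn 2015).

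Let $N\ge1$ be a finite random sample size which is a function of $U$, and write $\pi_n=\Pr(N\ge n)$.

**Theorem 3.** *If $N$ is unbounded, there are statistics $L(r)$ with stopping time $N$ such that*
$$E_pL(r)=\mathbf 1\{r\ne\Gamma_{\rm mode}(p)\}\qquad\text{for all }p\in\mathcal P,\ r\in\mathbb R.$$
*Thus $L$ both elicits and identifies the mode. If $\log\pi_n=o(n)$, then $L(r)$ can be chosen to have finite moments of all orders under every $p\in\mathcal P$.*

*Proof.* Let $\beta_n=\log((n+1)/\pi_{n+1})$ if $\log \pi_n=o(n)$, and $\beta_n=\log(n+1)$ otherwise. Put $h_n=(\beta_n/n)^{1/8}$, so that $h_n\to0$ and $nh_n^4/\beta_n\to\infty$. For a distribution function $F$, define
$$D_n(F)=\sup_{s\in\mathbb Q}\{F(s+h_n)-F(s)\}-\{F(r+h_n)-F(r)\}.$$
Let $\hat F_n$ be the empirical distribution function of $Y_1,\dots,Y_n$. Set $A_0=0$, $A_n=\mathbf 1\{D_n(\hat F_n)>h_n^{3/2}\}$, and
$$L(r)=\sum_{n=1}^N\frac{A_n-A_{n-1}}{\pi_n}.$$

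Fix $p$, and let $\iota=\mathbf 1\{r\ne\Gamma_{\rm mode}(p)\}$. If $\iota=0$, then $D_n(F_p)=O(h_n^2)$, as $p$ is Lipschitz near $r$. If $\iota=1$, then $\liminf D_n(F_p)/h_n>0$. Moreover, $|D_n(\hat F_n)-D_n(F_p)|\le4\|\hat F_n-F_p\|_\infty$. For large $n$, we therefore have $A_n=\iota$ whenever $\|\hat F_n-F_p\|_\infty\le h_n^2$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that $\Pr(\|\hat F_n-F_p\|_\infty>t)\le2e^{-2nt^2}$ (Massart 1990). Hence
$$\rho_n:=\Pr(A_n\ne\iota)=O(e^{-M\beta_n})\quad\text{for every }M>0.$$
In particular, $\sum_nE_p|A_n-A_{n-1}|<\infty$. Since $N$ is independent of the data, Fubini's theorem shows that $L(r)$ is integrable with mean $\lim_nE_pA_n=\iota$. If $\log\pi_n=o(n)$, then for every $s\ge1$ Minkowski's inequality gives
$$\|L(r)\|_{s}\le1+2\sum_{n\ge1}\rho_n^{1/s}/\pi_{n+1}<\infty. \qquad ∎$$

Combining Theorems 1 and 3 locates the threshold.

**Corollary 1.** *Let $\mathcal Q\subseteq\mathcal C\subseteq\mathcal P$, and suppose that $\lambda=\lim_n-n^{-1}\log\pi_n$ exists in $[0,\infty]$. For square-integrable losses on $\mathcal C$ using $N$ observations, the following are equivalent:*

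*(i) the mode is elicitable;*

*(ii) the mode is determined by an elicitable finite-dimensional property which is continuous on $\mathcal Q$;*

*(iii) $\lambda=0$.*

*Proof.* The mode is continuous on $\mathcal Q$, so (i) implies (ii). If $\lambda>0$, then $N$ has an exponential moment and all such losses are light, so Theorem 1 shows that (ii) implies (iii). Theorem 3 shows that (iii) implies (i). ∎

In particular, the weight $e^{\delta\tau}$ in (1) cannot be replaced by $e^{\omega(\tau)}$ for any nonnegative $\omega(n)=o(n)$. Taking $\Pr(N=n)\propto n^{-2}e^{-2\omega(n)}$ in Theorem 3 gives $E_p[|L(r)|e^{\omega(N)}]<\infty$ by the Cauchy–Schwarz inequality. Note also that only the tail of $N$ matters. By mixing its law with a point mass at $1$, we can bring the expected sample size arbitrarily close to one.

## 5 Implications for the Modal Interval

For $\varepsilon>0$, the modal midpoint $\Gamma_\varepsilon(p)$ is the maximizer of $x\mapsto\int_{x-\varepsilon}^{x+\varepsilon}p$, when this is unique. By strict log-concavity, on $\mathcal G_a$ it is the unique solution of $p(x+\varepsilon)=p(x-\varepsilon)$. Dearborn and Frongillo (2020, Corollary 1) used multimodal densities to show that it has infinite identifiable complexity for one observation. For continuous intermediate properties, neither multimodality nor the restriction to one observation is needed.

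**Corollary 2.** *For every $\varepsilon>0$, $0<a\le1/2$, and $k$, no continuous, lightly identifiable property $\hat\Gamma:\mathcal G_a\to\mathbb R^k$ determines $\Gamma_\varepsilon$.*

We prove this together with Theorem 2. Identifiability cannot be replaced by elicitability here, because $\Gamma_\varepsilon$ is itself continuous on $\mathcal G_a$ and is elicited by $\mathbf 1\{|r-Y_1|>\varepsilon\}$.

## 6 Discussion

The loss of Theorem 3 is necessarily unbounded. Indeed, Theorem 1(a) remains true for bounded statistics with arbitrary almost surely finite stopping times. Its proof uses lightness only in Claim 2 below, where $q_j\to p$ in total variation. For bounded $T$, that claim follows instead by coupling the first $n$ observations, which gives, for every $n$,
$$|E_qT-E_pT|\le2\sup|T|\,\big(n\,d_{\rm TV}(p,q)+\Pr\nolimits_p(\tau>n)\big).$$

We leave two questions open. The first is whether Theorem 2 holds for the mode with elicitability in place of identifiability. By Section 5, a proof would have to distinguish the mode from the modal midpoint. The second concerns irregular sample sizes, for which $-n^{-1}\log\pi_n$ has limit inferior zero but does not converge. Corollary 1 does not cover these.

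## Appendix A: Omitted Proofs

### Proof of Theorem 1

Let $\mathcal N$ be the convex set of finite mixtures of Gaussians with variances less than one, and put
$$\mathcal X=\mathcal Q\cap\{w\gamma+(1-w)g:\ 0<w\le1,\ g\in\mathcal N\}.$$
For $p\in\mathcal X$, the ratio $p/\gamma$ is bounded above and away from zero. Hence if $p_j\to p$ in a finite-dimensional subset of $\mathcal X$, then $p_j/p\to1$ uniformly. By (2) and dominated convergence, $p\mapsto E_pT$ is continuous on $\mathcal X$ for every light $T$.

**An anchored level set.** We first find $r$ such that $Z=\{p\in\mathcal X:\hat\Gamma(p)=r\}$ is anchored in $\mathcal X$. In case (a), this is Lemma 1.

In case (b), take $r=\hat\Gamma(\gamma)$, and let $v$ be the $\mathbb R^d$-valued influence function of $V(r)$. If $d=0$, then $Z=\mathcal X$ and we take $K=\{\gamma\}$, $K_0=\emptyset$.

Otherwise, we claim that $0$ is interior to the convex set $\{\int vg:g\in\mathcal N\}$. If not, some $\xi\ne0$ satisfies $\int(\xi\cdot v)g\ge0$ for all $g\in\mathcal N$. The Gaussian convolutions of $\xi\cdot v\in L^1(\gamma)$ converge to it locally in $L^1$ as the variance tends to zero, so $\xi\cdot v\ge0$ almost everywhere. Since $\int v\gamma=0$, we get $\xi\cdot v=0$, contrary to nondegeneracy.

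We may thus choose $g_0,\dots,g_d\in\mathcal N$ so that the points $\int vg_i$ are the vertices of a simplex with $0$ in its interior. Let
$$K=(1-\eta)\gamma+\eta\operatorname{conv}\{g_0,\dots,g_d\},$$
and let $K_0$ be its relative boundary. For small $\eta>0$, every member of $K$ has all its maximizers in $[-1/2,1/2]$ and is strictly concave there, so $K\subset\mathcal X$. By (4), the map $p\mapsto\eta^{-1}E_pV(r)$ is within $O(\eta)$ of an affine homeomorphism from $K$ onto that simplex. For small $\eta$, it therefore has no zero on $K_0$ and has Brouwer degree $\pm1$ at $0$. Homotopy invariance of the degree shows that $Z$ is anchored.

**Spikes.** Write $\phi(u)=e^{-u^2/2}$. A *spike* of width $\sigma$ at $z$ is a function
$$b(y)=(1-\lambda)\,\phi\Big(\frac{y-z}\sigma\Big)+\lambda\,\phi\Big(\frac{y-z}\sigma-\frac12\Big),\qquad 0\le\lambda\le1.$$
Its integral is $\sigma\sqrt{2\pi}$. Let $\kappa=\min_{|u|\le5/6}(-\phi''(u))>0$.

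**Claim 1.** *Let $b$ be such a spike, and let $g\ge0$ be twice differentiable. Suppose that $c(\phi(1/4)-\phi(1/3))>\|g\|_\infty$ and $c\kappa>\sigma^2\|g''\|_\infty$. Then $g+cb$ has a unique global maximizer, and any critical point in $J=[z-\sigma/3,\,z+5\sigma/6]$ equals it.*

Indeed, $b(z+\sigma/4)=\phi(1/4)$, while $b\le\phi(1/3)$ outside $J$. The maximum is therefore attained in $J$ and nowhere else. On $J$ we have $b''\le-\kappa/\sigma^2$, so $g+cb$ is strictly concave there.

**Claim 2.** *Let $p_j\to p$ in a finite-dimensional subset of $\mathcal X$. Let $b_j$ be spikes of widths $\sigma_j\to0$ at points $z_j\to z$, and let $0\le c_j\le c$. If the normalizations $q_j$ of $p_j+c_jb_j$ lie in $\mathcal X$, then $E_{q_j}T\to E_pT$ for every light $T$.*

To prove this, take $\delta$ as in (1) for $p$, and choose $\eta\in(0,1)$ with $(1+\eta)^3\le e^\delta(1-\eta)$. For large $j$ we have $q_j\le(1+\eta)p+cb_j$, and so
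$$q_j^2\le(1+\eta)^3p^2+(1+1/\eta)c^2b_j^2. \tag{6}$$
Let $s$ be the Gaussian density with mean $z$ and variance $\rho^2<1$. Then
$$\limsup_j\ \sup_y\frac{b_j(y)^2}{p(y)s(y)}\le\frac1{p(z)s(z)}. \tag{7}$$
Near $z$, this follows from $b_j\le1$ and continuity. Outside any fixed neighborhood of $z$, we eventually have $b_j(y)^2\le\exp(-(y-z)^2/(4\sigma_j^2))$, while $ps$ is bounded below by a multiple of a Gaussian density. The ratio thus tends to zero uniformly there.

Fix $\rho$ so small that $(1+1/\eta)c^2<\eta\,p(z)s(z)$ and, by Claim 1, that $p_*=(1-\eta)p+\eta s$ lies in $\mathcal X$. Then (6) and (7) give $q_j^2\le e^\delta pp_*$ for large $j$. For these $j$ and all $n$,
$$q_j^{\otimes n}\le\tfrac12\big(e^{\delta n}p^{\otimes n}+p_*^{\otimes n}\big).$$
The integrals of $|t_n|$ against the right side are summable, by (1) at $p$ and integrability of $T$ under $p_*$. Since $q_j\to p$ pointwise away from $z$, dominated convergence in (2) proves Claim 2.

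**Moving the mode.** Let $K_0\subseteq K$ witness that $Z$ is anchored, and fix $x\in\mathbb R$. Choose $c$ with $c(\phi(1/4)-\phi(1/3))>\max_{p\in K}\|p\|_\infty$. For all sufficiently small $\sigma<1$, Claim 1 applies to $p+cb$ for every $p\in K$ and every spike $b$ of width $\sigma$.

For $i\in\mathbb Z$, set $y_i=x+(2i-1)\sigma/4$ and $\phi_i(y)=\phi((y-y_i)/\sigma)$. Define a path of spikes $b_\alpha$, $\alpha\in\mathbb R$, by
$$b_{i+\lambda}=(1-\lambda)\phi_i+\lambda\phi_{i+1},\qquad0\le\lambda\le1.$$
For $z\in[y_i,y_{i+1}]$, let
$$\alpha(z)=i+\frac{|\phi_i'(z)|}{|\phi_i'(z)|+|\phi_{i+1}'(z)|}.$$
This defines a continuous function on $\mathbb R$ with $b_{\alpha(z)}'(z)=0$. By Claim 1 with $g=0$, the spike $b_{\alpha(z)}$ is maximized at $z$. Now define two continuous functions on $K$,
$$\alpha_0(p)=\alpha(\Gamma_{\rm mode}(p)),\qquad\alpha_1(p)=\frac12-\frac{2\sigma p'(x)}{c\,\phi(1/4)}.$$
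For small $\sigma$, we have $\alpha_1(p)\in[0,1]$ on $K$. Since $b_\lambda'(x)=(2\lambda-1)\phi(1/4)/(4\sigma)$ for $\lambda\in[0,1]$, the point $x$ is critical for $p+cb_{\alpha_1(p)}$. By Claim 1, it is the unique maximizer.

Let $H_\sigma(p,t)$ be the normalization of
$$\begin{cases}p+2tc\,b_{\alpha_0(p)},&0\le t\le1/2,\\ p+c\,b_{(2-2t)\alpha_0(p)+(2t-1)\alpha_1(p)},&1/2\le t\le1.\end{cases}$$
The maximizer is unique in the first stage, because the spike peaks at the mode of $p$, and in the second stage by Claim 1. Only finitely many $\phi_i$ occur. Thus $H_\sigma$ is a homotopy in $\mathcal X$ with finite-dimensional range, starting at the identity and ending at densities with mode $x$.

It remains to check that $H_\sigma(K_0\times[0,1])$ misses $Z$ for small $\sigma$. Otherwise, there are $\sigma_j\to0$, $p_j\in K_0$, and $t_j$ with $q_j=H_{\sigma_j}(p_j,t_j)\in Z$. The spike locations are bounded, so along a subsequence they converge and $p_j\to p\in K_0$. Claim 2 then applies.

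- If $V$ identifies $\hat\Gamma$, then $E_pV(r)=\lim_jE_{q_j}V(r)=0$.
- If $L$ elicits $\hat\Gamma$, then for each report $r'$ the inequality $E_{q_j}L(r)\le E_{q_j}L(r')$ passes to the limit, so $r$ minimizes expected loss under $p$.

Either way $\hat\Gamma(p)=r$, contradicting $K_0\cap Z=\emptyset$.

As $Z$ is anchored, it contains some $H_\sigma(p,1)$, whose mode is $x$. The report $r$ was chosen before $x$, which completes the proof. ∎

### Proof of Theorem 2 and Corollary 2

Choose distinct points $\theta_1,\theta_2,\dots$ dense in $(-a,a)$. For $u\in\ell^1$, put
$$p_0=\tfrac12(\gamma_{-a}+\gamma_a),\qquad e_j=\gamma_{\theta_j}-p_0,\qquad p_u=p_0+\sum_ju_je_j.$$
The $e_j$ are linearly independent. For $|\theta|\le a$ we have $\gamma_\theta\le2e^{a^2/2}p_0\le3p_0$, so $|e_j|\le2p_0$. Let $\mathcal U$ be the set of finitely supported $u\ge0$ with $\|u\|_1<1/2$. We identify $u\in\mathcal U$ with $p_u\in\mathcal G_a$, and note that $p_u\ge p_0/2$.

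Suppose that $\hat\Gamma$ is continuous, is identified by light statistics $V$, and determines the mode or the modal midpoint. By Lemma 1, some level set $Z=\{u\in\mathcal U:E_{p_u}V(r)=0\}$ is anchored in $\mathcal U$, with witnesses $K_0\subseteq K$. Being finite-dimensional, $K$ lies in the span $\mathbb R^m$ of the first $m$ coordinates, for some $m$.

Let $x$ be the value of the link at $r$. Then $\Lambda(p_u)=0$ on $Z$, where
$$\Lambda(p)=p'(x)\qquad\text{or}\qquad\Lambda(p)=p(x+\varepsilon)-p(x-\varepsilon),$$
respectively. In both cases $u\mapsto\Lambda(p_u)$ is a continuous affine function on $\ell^1$.

**Step 1: a ring of analytic functions.** Let $t_n$ be the kernels in (2) for $V(r)$, and define
$$F(w)=\sum_n\int t_n\,p_w^{\otimes n}.$$
Take $u\in K$, with exponent $\delta$ in (1). For real or complex $w$ with $\|w-u\|_1<\delta/8$, we have $|p_w|\le e^{\delta/2}p_u$. The series is thus a uniformly convergent sum of continuous polynomials on this ball. Let $\Omega$ be the union of these real balls over $u\in K$. Then $F$ is Fréchet smooth on $\Omega$ and analytic on its finite-dimensional affine slices. On $\Omega\cap\mathcal U$ it equals $E_{p_w}V(r)$.

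Let $\mathcal A$ be the ring generated by $1$, the components of $F$, and all their iterated partial derivatives. It is countable and closed under partial differentiation. Moreover,
$$\text{for all }\Psi\in\mathcal A\text{ and }w\in\Omega,\text{ there is }v\in L^1(p_0)\text{ with }\partial_j\Psi(w)=\int ve_j\text{ for all }j. \tag{8}$$
To see this, differentiate the series $s$ times. The $n$th term becomes a sum of at most $n^s$ integrals, in each of which $s$ factors $p_w$ are replaced by functions $e_j$. Each integrand is bounded by $4^se^{\delta n/2}|t_n|p_u^{\otimes n}$, so the total is summable by (2). The same bound holds with $p_0$ in place of the factor $e_j$ arising from the last differentiation. Integrating out all other variables and summing therefore gives (8) for the generators. Sums and products preserve (8).

**Step 2: a zero of finite rank.** Consider the compact cube $C=\prod_j[0,\eta2^{-j}]\subset\ell^1$. Choose $\eta>0$ so small that $K+C$ lies in $\Omega\cap\{\|w\|_1<1/2\}$ and $F$ has no zero on $K_0+C$. For finitely supported $h\in C$, apply Definition 5 to the homotopy $(u,t)\mapsto u+th$. It shows that $F$ has a zero in $K+h$. By truncation and compactness, this holds for every $h\in C$.

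For $\Phi\in\mathcal A^{m+1}$, a set $I$ of $m+1$ indices, and an integer $s\ge1$, define the closed set
$$B_{\Phi,I,s}=\{h\in C:\ \Phi(u+h)=0\text{ and }|\det\partial_I\Phi(u+h)|\ge1/s\text{ for some }u\in K\}.$$
This set has empty interior in $C$. Indeed, let $n=\max I$ and fix all coordinates beyond the $n$th. In the resulting slice, the zeros of $\Phi$ at which $\det\partial_I\Phi\neq0$ form a smooth manifold of dimension $n-m-1$. Its sum with $\mathbb R^m$ is a smooth image of an $(n-1)$-dimensional manifold, and so is Lebesgue null in $\mathbb R^n$. Hence every such slice of $B_{\Phi,I,s}$ is null.

There are countably many of these sets. By the Baire category theorem, some $h\in C$ avoids all of them, as well as all faces $\{h_j=0\}$. Choose $q\in K+h$ with $F(q)=0$. Every coordinate of $q$ is positive. The ideal
$$\mathcal J=\{\Psi\in\mathcal A:\Psi(q)=0\}$$
contains the components of $F$, and every Jacobian minor of order $m+1$ formed from members of $\mathcal J$ vanishes at $q$.

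**Step 3: nondegenerate equations.** We use a Jacobian argument familiar from the study of rings closed under differentiation (see Wilkie 1996). Choose $\Phi\in\mathcal J^b$ and a set $I$ of $b$ indices so that $\Delta=\det\partial_I\Phi$ is nonzero at $q$, with $b$ as large as possible. By Step 2, $b\le m$. We allow $b=0$, with $\Delta=1$.

Let $q'$ consist of the coordinates of $q$ outside $I$. The implicit function theorem parametrizes $\{\Phi=0\}$ near $q$ by a smooth map $G:W\to\Omega$. Here $W$ is an open ball about $q'$ in $\ell^1(\mathbb N\setminus I)$, the coordinates of $G(w)$ outside $I$ are those of $w$, and $G(q')=q$. Shrink $W$ so that $\Delta\circ G$ never vanishes, the $I$-coordinates of $G$ are positive, and $\|G\|_1<1/2$. By the analytic implicit function theorem, $G$ is analytic on finite-dimensional affine slices.

For $j\notin I$, define a derivation of $\mathcal A$ by
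$$D_j\Psi=\det\frac{\partial(\Phi,\Psi)}{\partial(u_I,u_j)}.$$
Maximality of $b$ gives $D_j\mathcal J\subseteq\mathcal J$. Implicit differentiation and the Schur complement formula give
$$\partial_j(\Psi\circ G)=\big(\partial_j\Psi-\partial_I\Psi\,(\partial_I\Phi)^{-1}\partial_j\Phi\big)\circ G=(D_j\Psi/\Delta)\circ G.$$
By induction and the quotient rule, every iterated partial derivative of $\Psi\circ G$, for $\Psi\in\mathcal J$, has the form $(\tilde\Psi/\Delta^s)\circ G$ with $\tilde\Psi\in\mathcal J$. All of these vanish at $q'$. By analyticity, $\Psi\circ G$ vanishes at every point of $W$ differing from $q'$ in finitely many coordinates, and by continuity it vanishes on $W$. In particular, $F\circ G=0$.

**Step 4: the contradiction.** If $w\in W$ is nonnegative and finitely supported, then $G(w)\in\mathcal U$. By Step 3, $G(w)\in Z$, so $\Lambda(p_{G(w)})=0$. By truncation and continuity, this last identity holds for every nonnegative $w\in W$.

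As all coordinates of $q'$ are positive, we may differentiate the identity at $q'$ in each coordinate. With the row vector $\xi=(\Lambda(e_i))_{i\in I}\,(\partial_I\Phi(q))^{-1}$, we obtain
$$\Lambda(e_j)=\xi\,\partial_j\Phi(q)$$
for $j\notin I$. For $j\in I$, the same equation holds by the definition of $\xi$. By (8), there is thus a $v\in L^1(p_0)$ with $\Lambda(e_j)=\int ve_j$ for all $j$.

Since $\int e_j=0$, we may add a constant to $v$ so that also $\Lambda(p_0)=\int vp_0$. Then $\Lambda(\gamma_\theta)=\int v\gamma_\theta$ for every $\theta=\theta_j$. Multiplying by $e^{\theta^2/2}$ gives
$$\int v(y)\gamma(y)e^{\theta y}\,dy=\begin{cases}(\theta-x)\gamma(x)e^{\theta x}&\text{for the mode},\\ \gamma(x+\varepsilon)e^{\theta(x+\varepsilon)}-\gamma(x-\varepsilon)e^{\theta(x-\varepsilon)}&\text{for the modal midpoint}.\end{cases}$$
Both sides are holomorphic in the strip $|\operatorname{Re}\theta|<a$, so they agree throughout it.

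Set $\theta=\mathrm it$ and let $t\to\infty$. The left side tends to zero by the Riemann–Lebesgue lemma. For the mode, the right side is unbounded. For the modal midpoint, it has modulus $\gamma(x+\varepsilon)+\gamma(x-\varepsilon)>0$ whenever $2\varepsilon t$ is an odd multiple of $\pi$. In both cases we have a contradiction. ∎
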